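# LADDER: Global Optimization with Polynomial Overhead in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose LADDER, a random-walk algorithm that extends the polynomial guarantees of convex optimization to objectives with arbitrary local structure. Suppose that $f$ lies above an unknown concave function $h$ on a convex body in $\mathbb R^d$, and that each superlevel set of $f$ has at most $\Gamma$ times the volume of the corresponding set of $h$. LADDER finds a point of value at least $\max h-\varepsilon$ with $\tilde O(\Gamma\kappa^2d^6)$ evaluations, where $\kappa$ is the aspect ratio of the superlevel sets of $h$. A variant runs in time $\Gamma^3\operatorname{poly}(d,\log(1/\varepsilon))$ for every $\kappa$. Every Lipschitz function lies above a cone, so we obtain an instance-dependent bound for Lipschitz optimization that needs no knowledge of the Lipschitz constant and has no prefactor exponential in $d$. We also prove that $\Omega(\Gamma)$ evaluations are necessary, even for Lipschitz functions.

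## 1 Introduction

Black-box optimization has two largely separate theories. A concave function can be maximized with a number of evaluations polynomial in the dimension. A Lipschitz function may require exponentially many.

Instance-dependent bounds for Lipschitz optimization aim to show that easy functions are cheap. They improve the dependence on the accuracy, but their constants are exponential in $d$, even for $f(x)=-\|x\|_2$. Work on scalability meets the same obstacle. ECPv2 (Fourati, Alouini, and Aggarwal 2025) makes the acceptance test of ECP (Fourati et al. 2025) cheap in high dimensions, yet its regret guarantee remains of the order achieved by pure random search.

We ask whether a single algorithm can be polynomial on easy objectives, cover all Lipschitz objectives, and pay an optimal price in between. We show that it can, and that the price is a ratio of volumes.

### Contributions

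1. We propose LADDER, which finds a value within $\varepsilon$ of the maximum of any concave minorant using $\tilde O(\Gamma\kappa^2d^6)$ evaluations (Theorem 1). The objective may be discontinuous, and its superlevel sets may be disconnected.
2. We remove $\kappa$ at the cost of replacing $\Gamma$ by $\Gamma^3$ and raising the degree of the polynomial (Theorem 2). Thus convex optimization stays solvable in time $\operatorname{poly}(d,\log(1/\varepsilon))$ under *any* upward modification of a concave objective that inflates level-set volumes polynomially.
3. We derive a parameter-free guarantee for Lipschitz functions (Corollary 1) and a lower bound of order $\Gamma$ (Theorem 3). On balls and cubes, the two match up to a polynomial in $d$ and logarithms.

## 2 Related Work

**Lipschitz optimization.** DOO and SOO (Munos 2011), SequOOL (Bartlett, Gabillon, and Valko 2019), and AdaLIPO (Malherbe and Vayatis 2017) have guarantees that improve when near-optimal sets are small. For algorithms that must certify their accuracy, Bachoc, Cesari, and Gerchinovitz (2021) characterize the cost by an integral, and Zhao (2026) removes a logarithm from their lower bound. These results leave factors exponential in $d$ unresolved. LADDER does not produce certificates. Pure adaptive search (Zabinsky and Smith 1992) takes a number of iterations linear in $d$, but it assumes an oracle that samples superlevel sets.

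**Random walks.** Annealing is polynomial for convex problems (Kalai and Vempala 2006) and tolerates uniform perturbations of order $\varepsilon/d$ (Belloni et al. 2015). Closest to our hypothesis, Chandrasekaran, Dadush, and Vempala (2010) sample a star-shaped body in time polynomial in its volume divided by that of its convex kernel. Ge, Lee, and Risteski (2018) analyze tempering for mixtures of translates of a strongly log-concave density. Zhang, Liang, and Charikar (2017) bound hitting times when all sets outside the target expand. Each of these analyses constrains the shape of the whole landscape. Outside a hidden convex part, we constrain only its volume. To our knowledge, no earlier polynomial guarantee holds under this hypothesis.

**Borrowed tools.** Our walk is a form of simulated tempering (Marinari and Parisi 1992) on superlevel sets, as in diffusive nested sampling (Brewer, Pártay, and Csányi 2011). Its weights are learned in the spirit of Wang and Landau (2001), at regeneration times (Gilks, Roberts, and Sahu 1998). The analysis uses the Dirichlet principle and Rayleigh monotonicity (Doyle and Snell 1984). The variant uses differences of archived points as steps (ter Braak and Vrugt 2008), and we analyze it by basis exchange, as for barycentric spanners (Awerbuch and Kleinberg 2008).

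## 3 Global Optimization Above a Concave Function

Let $\mathcal X\subset\mathbb R^d$ be a convex body, and let $f:\mathcal X\to\mathbb R$ be Borel. For a convex body $K$, write $\operatorname{diam}(K)$ for its diameter, $\operatorname{rad}(K)$ for its inradius, and $\mathcal U(K)$ for its uniform law. Put $\mu=\mathcal U(\mathcal X)$.

An algorithm knows $\operatorname{diam}(\mathcal X)$ and $\operatorname{rad}(\mathcal X)$. It may evaluate $f$, sample from $\mu$, and test membership in $\mathcal X$. We count each oracle call, real arithmetic operation, and scalar random draw as one operation. The regret after $n$ evaluations is
$$\mathcal R(n)=\sup f-\max_{i\le n}f(x_i).$$
Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** There is an **unknown** continuous concave function $h:\mathcal X\to\mathbb R$ with $h\le f$. We write $h^\star=\max h$.

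**Definition 1 (Volume Ratio and Aspect Ratio).** For $\varepsilon>0$, let
$$\Gamma=\sup_{t\le h^\star-\varepsilon}\frac{\operatorname{vol}\{f\ge t\}}{\operatorname{vol}\{h\ge t\}},\qquad \kappa=\sup_{t\le h^\star-\varepsilon}\frac{\operatorname{diam}\{h\ge t\}}{\operatorname{rad}\{h\ge t\}}.$$

The algorithm never sees $h$, so our bounds hold for the most favorable choice. We use concavity through the following fact. If $x_h$ maximizes $h$ and $0<s\le s'$, then
$$\{h\ge h^\star-s\}\supseteq x_h+\frac{s}{s'}\bigl(\{h\ge h^\star-s'\}-x_h\bigr).\tag{1}$$

Three examples show the scope of the definition.

- **Perturbed concave functions.** If $h\le f\le h+\tau+\theta(h^\star-h)$ with $\tau\ge0$ and $0\le\theta<1$, then (1) gives $\Gamma\le\bigl((1+\tau/\varepsilon)/(1-\theta)\bigr)^d$.
- **Arbitrary decoys.** If $f=\max(h,g)$ and $\operatorname{vol}\{g\ge t\}\le m\operatorname{vol}\{h\ge t\}$ for all $t$, then $\Gamma\le m+1$. The function $g$ may have any number of local maxima, in any arrangement.
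- **Lipschitz functions.** If $f$ is $k$-Lipschitz with maximum $f^\star$ at $x^\star$, take $h(x)=f^\star-k\|x-x^\star\|_2$. Then $\Gamma$ equals
$$\Gamma_k(f,\varepsilon):=\sup_{s\ge\varepsilon}\frac{\operatorname{vol}\{f\ge f^\star-s\}}{\operatorname{vol}(\mathcal X\cap B(x^\star,s/k))}.\tag{2}$$
For $\rho\le\operatorname{diam}(\mathcal X)$, the set $\mathcal X\cap B(x^\star,\rho)$ contains a copy of $\mathcal X$ scaled by $\rho/\operatorname{diam}(\mathcal X)$. Hence $\kappa\le2\operatorname{diam}(\mathcal X)/\operatorname{rad}(\mathcal X)$ for every $\varepsilon$.

**Definition 2 (Precision).** An integer $\ell\ge2$ is a *valid precision* if $\max|h|$, $1/\varepsilon$, $d$, and $\operatorname{diam}(\mathcal X)/\operatorname{rad}(\mathcal X)$ are all at most $2^\ell$.

The failure probability is $\xi\in(0,1/2)$. The notation $\tilde O$ hides polynomials in $\ell$ and $\log(1/\xi)$. Section 11 removes the need to know $\ell$.

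## 4 Background

Existing approaches face three obstacles.

**Rejection overhead.** AdaLIPO, ECP, and ECPv2 select their evaluations among independent uniform proposals. For $f(x)=-\|x\|_2$ on the unit ball, $m$ proposals contain an $\varepsilon$-optimal point with probability at most $m\varepsilon^d$. Every acceptance rule therefore needs exponential time, although $\Gamma=1$.

**Covering overhead.** Partition-based analyses cover the $2s$-optimal points by cells of radius about $s/k$. For the same function, this takes exponentially many cells.

**Slow mixing.** Random walks avoid both costs on convex sets. Under Assumption 1, however, the superlevel sets of $f$ can have arbitrary bottlenecks.

Our analysis does not need the walk to mix. It only needs an excursion from the lowest level to reach the highest one. The probability of this event is an effective conductance. The convex sets $\{h\ge t\}$ already provide enough conductance, and the additional states in $\{f\ge t\}$ cannot reduce it. They can only lengthen the excursions, at most in proportion to their volume.

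## 5 LADDER

LADDER performs a binary search over target values $y$. It pursues each target with a walk that has three components.

**(i) A ladder of thresholds.** Set $\eta=2^{-\ell-1}$ and $J=d(2\ell+3)+1$. For $1\le j\le J$, define
$$t_j=y+\eta-\eta(1+1/d)^{J-j},\qquad S_j=\{f\ge t_j\}.$$
Thus $t_J=y$. A state of the walk is a pair $(x,j)$ with $x\in S_j$.

**(ii) Multiscale steps.** Within a level, the walk proposes steps from a symmetric law $Q$. The default law $Q_{\rm iso}$ draws $i$ uniformly from $\{1,\dots,4\ell+8\}$ and returns $2^{-i}\operatorname{diam}(\mathcal X)$ times a standard Gaussian vector.

**(iii) Learned weights.** A running estimate $w_j$ of $\mu(S_j)$ steers the walk away from levels where it has spent too long. The estimates change only between excursions.

---

**Algorithm 1: Climb$(y,Q,T,\lambda)$**, for an integer $T\ge2$ and $\lambda\in(0,1]$

Set $w_j\leftarrow3^{-j}$ for all $j$. Perform $JT$ excursions as follows.

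1. Draw $x\sim\mu$ and evaluate $f(x)$. Set $j\leftarrow1$ and $N_1,\dots,N_J\leftarrow0$.
2. *(Visit)* Increase $N_j$ by one, and mark $x$ with probability $\lambda$. If $\sum_iN_i=T$, the excursion is *cut*: go to 4.
3. Choose one of the following moves uniformly, then return to 2 unless the excursion has ended.
   - *(Step)* Draw $v\sim Q$. If $x+v\in\mathcal X$ and $f(x+v)\ge t_j$, set $x\leftarrow x+v$.
   - *(Up)* If $j<J$ and $f(x)\ge t_{j+1}$, increase $j$ by one with probability $\min(1,w_j/w_{j+1})$.
   - *(Down)* If $j=1$, the excursion ends: go to 4. Otherwise decrease $j$ by one with probability $\min(1,w_j/w_{j-1})$.
4. *(Update)* For $2\le i\le J$, set $w_i\leftarrow w_i\bigl(1+(N_i-1)/T\bigr)$.

Abort rather than exceed $32J^2T$ visits or $32\lambda J^2T$ marks in total.

---

**Algorithm 2: LADDER$(\ell,T,\xi)$**

1. Evaluate one point. Let $y_i=-2^\ell+i\eta/d$. Set $a\leftarrow0$ and $b\leftarrow d\,2^{2\ell+2}+1$.
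2. While $b>a+1$:
   - Set $i\leftarrow\lfloor(a+b)/2\rfloor$.
   - Make $\lceil\log_2((3\ell+3)/\xi)\rceil$ independent *attempts*, each a call to Climb$(y_i,Q_{\rm iso},T,1)$.
   - If the best value seen is at least $y_i$, set $a\leftarrow i$. Otherwise set $b\leftarrow i$.
3. Return the best point seen.

---

Algorithm 2 does not store marked points. They are used by the following variant.

**LADDER-A (archive variant).** An attempt starts with the list $\mathcal Z=\{0,re_1,\dots,re_d\}$, where $r=\operatorname{rad}(\mathcal X)$. It calls Climb$(y,Q_{\mathcal Z},T,\lambda)$ a total of $8J^2$ times, appending the marked points to $\mathcal Z$ after each call. Here $Q_{\mathcal Z}$ is the law of
$$2^{-i}g\,(z-z'),$$
where $z,z'$ are uniform in $\mathcal Z$, $g\sim\mathcal N(0,1)$, and $i\ge1$ has probability $1/(i(i+1))$, all independently.

## 6 The Ladder of Thresholds

Fix $h$, $\varepsilon$, and a valid precision. Call a target $y\in[-2^\ell,2^\ell]$ *admissible* if $y\le h^\star-\varepsilon+\eta/d$. In Sections 6–8 the target is admissible. The *cores* are the nested convex bodies
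$$K_j=\{h\ge t_j\}\subseteq S_j.$$

**Lemma 1 (Geometry of the Cores).** We have $K_1=S_1=\mathcal X$, and:

- (a) $K_{j+1}$ contains a translate of $\frac d{d+1}K_j$. In particular, $\mu(K_{j+1})\ge\mu(K_j)/e$.
- (b) $3^{-j}\le\mu(S_j)\le2\Gamma\mu(K_j)$.
- (c) $\operatorname{diam}(K_j)\le2\kappa\operatorname{rad}(K_j)$ and $\operatorname{rad}(K_j)\ge2^{-3\ell-2}\operatorname{diam}(\mathcal X)$.

The proof is in Appendix A.

## 7 Multiscale Steps

The step law only has to work well on the cores. For a convex body $K$, let $\|\cdot\|_K$ be the norm of $L^2(\mathcal U(K))$. Define
$$\mathcal E_{K,Q}(u)=\mathbb E\bigl[(u(x+v)-u(x))^2\,\mathbf 1\{x+v\in K\}\bigr],$$
where $x\sim\mathcal U(K)$ and $v\sim Q$ are independent.

**Definition 3 (Mixing).** For $B\ge1$, the law $Q$ *$B$-mixes* $K$ if there is a set $G\subseteq K$ with $\operatorname{vol}G\ge0.9\operatorname{vol}K$ such that every measurable $u:K\to[0,1]$ admits a constant $\bar u$ with
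$$\|(u-\bar u)\mathbf 1_G\|_K\le\sqrt{B\,\mathcal E_{K,Q}(u)}+\frac1{8J}.$$

**Lemma 2.** The law $Q_{\rm iso}$ $B$-mixes every core, with $B=C\ell d^2\kappa^2$.

An *$M$-frame* for $K$ is a basis $v_1,\dots,v_d\in K-K$ in which each coordinate varies by at most $M$ over $K$. The archive *contains* the frame if each $v_i$ has the form $2^{-b}(z-z')$, with $z,z'\in\mathcal Z$ and $b\in\{0,\dots,J\}$.

**Lemma 3.** If $\mathcal Z$ contains a $16d$-frame for $K$, then $Q_{\mathcal Z}$ $B$-mixes $K$, with $B=CJ^{14}|\mathcal Z|^2$.

Both lemmas are proved in Appendix A.

## 8 Learned Weights

Fix a level $m\le J$, and suppose that $Q$ $B$-mixes $K_1,\dots,K_m$. Fix a measurable set $A\subseteq K_m$ with $\operatorname{vol}A\ge\frac14\operatorname{vol}K_m$. An excursion *succeeds* if it marks a point of $A$ while at level $m$.

**Lemma 4 (Success of One Excursion).** Fix positive weights with $w_1=1/3$. Put $w_0=0$ and $r_j=(w_{j-1}+w_j)/\mu(K_j)$. An excursion run without the cut succeeds with a probability $p$ satisfying
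$$\frac1p\le64\Bigl(12B\sum_{j\le m}r_j+\frac{r_m}{\lambda}\Bigr).$$

This bound does not involve the sets $S_j$, and it is linear in the weights. We therefore only need the weights to be small in expectation. They need not converge to the true volumes, parts of which the walk may never find.

**Lemma 5 (Weights and Running Time).** Run Climb without the abort rule. Before and after every excursion, $\mathbb Ew_j\le\mu(S_j)$ for all $j$. The expected total number of visits is at most $4J^2T$.

**Proposition 1.** There is an absolute constant $C_0\ge1$ such that Climb marks a point of $A$ with probability at least $1/2$ whenever
$$T\ge C_0J\Gamma(JB+1/\lambda).$$

The proofs are in Appendix B.

## 9 Computational Complexity Gains

**Runtime.** Each visit uses at most one evaluation and $O(d)$ further operations. The weight updates in a call to Climb take $O(J^2T)$ operations. If $n$ is the worst-case number of evaluations allowed by its parameters, LADDER therefore runs in time $O(nd)$.

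**Memory.** LADDER stores a constant number of points and $O(J)$ counters and weights. For a given $\ell$, this is $O(d\ell)$ numbers, whatever the budget.

| Method | Objectives | Evaluation bound | Bound for $-\lVert x\rVert_2$ |
|---|---|---|---|
| Random search, ECP, ECPv2 | Lipschitz | $(2k/\varepsilon)^d$ | exponential |
| DOO, SequOOL, AdaLIPO | Lipschitz | via covers of near-optimal sets | exponential |
| Annealing | within $O(\varepsilon/d)$ of concave | $\operatorname{poly}(d)$ | polynomial |
| **LADDER** | Lipschitz | $\Gamma_k\,d^6$ | polynomial |
| **LADDER-A** | Assumption 1 | $\Gamma^3\operatorname{poly}(d)$ | polynomial |
| Lower bound | Lipschitz, $\Gamma_k\le\Gamma$ | $\Omega(\Gamma)$ | |

*Table 1: Guarantees on the unit ball, up to logarithmic factors.*

## 10 Regret Guarantees

The following results are proved in Appendix C.

**Theorem 1 (Linear Cost in the Volume Ratio).** Let Assumption 1 hold, let $\ell$ be a valid precision, and let $T\ge C\Gamma\kappa^2d^4\ell^3$. With probability at least $1-\xi$, LADDER returns a point $\hat x$ with $f(\hat x)\ge h^\star-\varepsilon$. For the smallest such $T$, the number of evaluations is
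$$O\bigl(\Gamma\,\kappa^2d^6\ell^6\log(\ell/\xi)\bigr).$$

**Theorem 2 (No Dependence on Conditioning).** Let Assumption 1 hold, let $\ell$ be a valid precision, and suppose $\operatorname{diam}(\mathcal X)\le16d\operatorname{rad}(\mathcal X)$. Given $\bar\Gamma\ge\Gamma$, one can choose $T$ and $\lambda$ from $d,\ell,\bar\Gamma$ so that LADDER-A returns $\hat x$ with $f(\hat x)\ge h^\star-\varepsilon$ with probability at least $1-\xi$. The number of evaluations and other operations is at most
$$\bar\Gamma^3(d\ell)^{O(1)}\log(1/\xi).$$

By John's theorem, every convex body meets the condition on $\mathcal X$ after an affine change of variables, which preserves $\Gamma$. For a box, rescaling the coordinates suffices.

**Corollary 1 (Unknown Lipschitz Constant).** The anytime version of LADDER in Section 11 takes only $\mathcal X$ and $\xi$ as inputs. For every $k$-Lipschitz $f$ and every $\varepsilon>0$, it has $\mathcal R(n)\le\varepsilon$ with probability at least $1-\xi$ after
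$$n=\tilde O\left(\Gamma_k(f,\varepsilon)\,d^6\,\frac{\operatorname{diam}(\mathcal X)^2}{\operatorname{rad}(\mathcal X)^2}\right)$$
evaluations. Moreover, $\mathcal R(n)\to0$ almost surely.

**Theorem 3 (Lower Bound).** Let $\mathcal X$ be any convex body, and let $k>0$, $\Gamma>9$, and
$$0<\varepsilon\le\frac{k\operatorname{rad}(\mathcal X)}{d+1}\,\Gamma^{-1/d}.$$
For every randomized algorithm and every $n$, there is a $k$-Lipschitz $f$ with $\Gamma_k(f,\varepsilon)\le\Gamma$ on which
$$\mathbb P(\mathcal R(n)\le\varepsilon)\le9n/\Gamma.$$

**Discussion.** For $\varepsilon\le k\operatorname{diam}(\mathcal X)$, we always have $\Gamma_k\le(k\operatorname{diam}(\mathcal X)/\varepsilon)^d$. Corollary 1 thus recovers the guarantee of ECPv2 up to its polynomial overhead. If also $f^\star-f(x)\ge c\|x-x^\star\|_2$, then $\Gamma_k\le(k/c)^d$ for every $\varepsilon$. The corresponding bound of Malherbe and Vayatis (2017) has a further factor exponential in $d$.

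The cone is only one choice of minorant. Taking $h=f^\star-N(x-x^\star)$ in Theorem 2 covers functions that are Lipschitz for an unknown seminorm $N$, including functions of an unknown low-dimensional projection.

## 11 Principled Hyperparameter Choices ($\ell$, $T$)

The *anytime version* evaluates one point $x_1$ and then works with $f-f(x_1)$. In round $s=1,2,\dots$, for each $i=1,\dots,s$, it runs LADDER with $\ell=2^i$ and the largest $T$ whose worst-case cost is at most $2^s/i^2$ evaluations. It skips the run if no $T\ge2$ fits.

The first $s$ rounds cost at most $2^{s+2}$ evaluations. Every integer above a valid precision is valid, and Theorem 1 allows any sufficiently large $T$. The anytime version therefore attains Theorem 1 for $f-f(x_1)$, for every minorant and accuracy, at an extra factor $O(\log^2\ell)$. The same schedule removes the need to know $\bar\Gamma$ in Theorem 2.

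## 12 Conclusion

A hidden concave minorant and a bound on level-set volumes suffice for global optimization with polynomial overhead, and linear dependence on the volume ratio is optimal. The ratio can itself be exponential in $d$, as it must be on hard functions.

The results are theoretical: our polynomials have high degree, and we report no experiments. In small fixed dimension, partition methods have better logarithmic factors. It remains open whether the exponent $3$ in Theorem 2 can be lowered to $1$.

## References

- Awerbuch, B.; Kleinberg, R. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bachoc, F.; Cesari, T.; Gerchinovitz, S. 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*.
- Bartlett, P.; Gabillon, V.; Valko, M. 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*.
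- Belloni, A.; Liang, T.; Narayanan, H.; Rakhlin, A. 2015. Escaping the local minima via simulated annealing. *COLT*.
- Bobkov, S. 1999. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
- Brascamp, H.; Lieb, E. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Brewer, B.; Pártay, L.; Csányi, G. 2011. Diffusive nested sampling. *Stat. Comput.*
- Chandrasekaran, K.; Dadush, D.; Vempala, S. 2010. Thin partitions: Isoperimetric inequalities and a sampling algorithm for star shaped bodies. *SODA*.
- Doyle, P.; Snell, J. L. 1984. *Random Walks and Electric Networks*. MAA.
- Fourati, F.; Alouini, M.-S.; Aggarwal, V. 2025. ECPv2: Fast, efficient, and scalable global optimization of Lipschitz functions. arXiv:2511.16575.
- Fourati, F.; Kharrat, S.; Aggarwal, V.; Alouini, M.-S. 2025. Every call is precious. *AISTATS*.
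- Ge, R.; Lee, H.; Risteski, A. 2018. Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
- Gilks, W.; Roberts, G.; Sahu, S. 1998. Adaptive Markov chain Monte Carlo through regeneration. *JASA*.
- Kalai, A.; Vempala, S. 2006. Simulated annealing for convex optimization. *Math. Oper. Res.*
- Kannan, R.; Lovász, L.; Simonovits, M. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
- Kannan, R.; Lovász, L.; Simonovits, M. 1997. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Struct. Algorithms*.
- Kook, Y.; Vempala, S.; Zhang, M. 2024. In-and-Out: Algorithmic diffusion for sampling convex bodies. *NeurIPS*.
- Malherbe, C.; Vayatis, N. 2017. Global optimization of Lipschitz functions. *ICML*.
- Marinari, E.; Parisi, G. 1992. Simulated tempering: A new Monte Carlo scheme. *Europhys. Lett.*
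- Munos, R. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*.
- ter Braak, C.; Vrugt, J. 2008. Differential evolution Markov chain with snooker updater and fewer chains. *Stat. Comput.*
- Wang, F.; Landau, D. 2001. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.*
- Zabinsky, Z.; Smith, R. 1992. Pure adaptive search in global optimization. *Math. Program.*
- Zhang, Y.; Liang, P.; Charikar, M. 2017. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.
- Zhao, R. 2026. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## Appendix A: Geometry and Step Guarantees

We use four classical facts.

- **(F1)** Convolutions of log-concave functions are log-concave (Prékopa).
- **(F2)** The law $\mathcal N(z,\sigma^2I)$ conditioned on a convex body has covariance at most $\sigma^2I$ (Brascamp and Lieb 1976).
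- **(F3)** If $Z$ has a log-concave density and $F$ is smooth and bounded, then $\operatorname{Var}F(Z)\le C\,\mathbb E\|Z-\mathbb EZ\|_2^2\;\mathbb E\|\nabla F(Z)\|_2^2$ (Kannan, Lovász, and Simonovits 1995; Bobkov 1999).
- **(F4)** A convex body $K$ with centroid $c$ satisfies $K-K\subseteq(d+1)(K-c)$ (Minkowski–Radon).

### Proof of Lemma 1

Since $(1+1/d)^d\ge2$, we have $t_1\le2^\ell+\eta-2^{\ell+2}\le-2^\ell$. Thus $K_1=S_1=\mathcal X$.

Admissibility and $\eta\le\varepsilon/2$ give
$$h^\star-y\ge\varepsilon\Bigl(1-\frac1{2d}\Bigr)\ge\eta.$$
Hence the first term in $h^\star-t_j=(h^\star-y-\eta)+\eta(1+1/d)^{J-j}$ is nonnegative. It follows that $h^\star-t_j\le(1+1/d)(h^\star-t_{j+1})$. Now (1) gives (a), and (a) gives the first inequality of (b).

If $t_j\le h^\star-\varepsilon$, the bounds involving $\Gamma$ and $\kappa$ hold by definition. Otherwise, let $K=\{h\ge h^\star-\varepsilon\}$. Then $\mu(S_j)\le\Gamma\mu(K)$ and $K_j\subseteq K$. By (1), $K_j$ contains a translate of $(1-\frac1{2d})K$. Both bounds follow, since $(1-\frac1{2d})^d\ge\frac12$.

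Finally, (1) with $s=\eta$ and $s'=2^{\ell+1}$ gives
$$\operatorname{rad}(K_j)\ge2^{-2\ell-2}\operatorname{rad}(\mathcal X)\ge2^{-3\ell-2}\operatorname{diam}(\mathcal X).\qquad\square$$

### Gaussian Steps in a Convex Body

The next lemma is a Gaussian version of the speedy-walk bound of Kannan, Lovász, and Simonovits (1997). Its proof uses the auxiliary variable of proximal samplers (see Kook, Vempala, and Zhang 2024).

**Lemma 6.** Let $Q=\mathcal N(0,s^2I)$ with $0<s\le\operatorname{rad}(K)/(64d)$. There is a set $G\subseteq K$ with $\operatorname{vol}G\ge\frac{63}{64}\operatorname{vol}K$ such that every measurable $u:K\to[0,1]$ admits a constant $\bar u$ with
$$\|(u-\bar u)\mathbf 1_G\|_K^2\le C\,\frac{\operatorname{diam}(K)^2}{s^2}\,\mathcal E_{K,Q}(u).$$

*Proof.* Let $a(x)=\mathbb P(x+v\in K)$, and let $\bar a$ be its mean over $K$. For fixed $v$, Cauchy's projection formula gives
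$$\operatorname{vol}(K\setminus(K-v))\le\frac12\int_{\partial K}|\langle v,\mathbf n\rangle|,$$
where $\mathbf n$ is the unit normal. The surface area of $K$ is at most $d\operatorname{vol}(K)/\operatorname{rad}(K)$. Averaging over $v$ yields $1-\bar a\le1/128$. By Markov's inequality, $G=\{x\in K:a(x)\ge1/2\}$ has the required volume.

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$, where $\sigma^2=s^2/2$. Put $\psi=\mathbf 1_K*\gamma$, and give $(X,Z)$ the density
$$\frac{\mathbf 1_K(x)\,\gamma(x-z)\,\psi(z)}{\bar a\operatorname{vol}K}.$$
Then $X$ has density $a/\bar a$ with respect to $\mathcal U(K)$. The density of $Z$ is proportional to $\psi^2$, which is log-concave by (F1). Since $\psi\le1$,
$$\mathbb E\|Z-\mathbb EZ\|_2^2\le\frac{\operatorname{diam}(K)^2+d\sigma^2}{\bar a}\le2\operatorname{diam}(K)^2.$$

Given $Z=z$, the law of $X$ is $\mathcal N(z,\sigma^2I)$ conditioned on $K$. The function $F(z)=\mathbb E[u(X)\mid Z=z]$ has gradient $\operatorname{Cov}(u(X),X\mid Z=z)/\sigma^2$. By (F2) and Cauchy–Schwarz,
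$$\|\nabla F(z)\|_2^2\le\operatorname{Var}(u(X)\mid Z=z)/\sigma^2.$$
The law of total variance and (F3) give
$$\operatorname{Var}u(X)\le\bigl(1+C\operatorname{diam}(K)^2/\sigma^2\bigr)\,\mathbb E\operatorname{Var}(u(X)\mid Z).$$
Since $\gamma*\gamma$ is the density of $Q$,
$$\mathbb E\operatorname{Var}(u(X)\mid Z)=\frac{\iint_{K\times K}(u(x)-u(x'))^2(\gamma*\gamma)(x-x')\,dx\,dx'}{2\bar a\operatorname{vol}K}=\frac{\mathcal E_{K,Q}(u)}{2\bar a}.$$
Finally, $\bar u=\mathbb Eu(X)$ satisfies $\|(u-\bar u)\mathbf 1_G\|_K^2\le2\operatorname{Var}u(X)$. $\square$

### Proof of Lemma 2

By Lemma 1(c), one of the scales $s$ in $Q_{\rm iso}$ lies between $\operatorname{rad}(K_j)/(128d)$ and $\operatorname{rad}(K_j)/(64d)$. It has weight $1/(4\ell+8)$, and $\operatorname{diam}(K_j)/s\le256d\kappa$. Apply Lemma 6, noting that $\mathcal E_{K,Q}$ is nonnegative and linear in $Q$. $\square$

### Proof of Lemma 3

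Definition 3 is invariant under a linear change of coordinates, so we take the frame to be the standard basis. Then $\operatorname{diam}(K)\le16d^{3/2}$. The body $K-K$ contains every $\pm e_i$, and hence the ball $B(0,d^{-1/2})$. By (F4), $K$ contains $B(c,\frac12d^{-3/2})$, where $c$ is its centroid.

Let $K'=c+(1-\frac1{20d})(K-c)$ and $\rho=\frac1{40}d^{-5/2}$. Then
$$\operatorname{vol}K'\ge0.95\operatorname{vol}K,\qquad K'+B(0,\rho)\subseteq K.$$
Let $s$ be the largest power of two not exceeding $1/(C_1J^4)$, for a large absolute constant $C_1$. Since $d\le J$, Lemma 6 applies to $K'$. It gives a set $G$ with $\operatorname{vol}G\ge0.9\operatorname{vol}K$ and
$$\|(u-\bar u)\mathbf 1_G\|_K^2\le\frac{Cd^3}{s^2}\,\mathbb E\bigl[(u(x+v)-u(x))^2\mathbf 1\{x,x+v\in K'\}\bigr],\tag{3}$$
where $x\sim\mathcal U(K)$ and $v\sim\mathcal N(0,s^2I)$.

The event $\|v\|_2>\rho$ has probability at most
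$$2d\exp\bigl(-\rho^2/(2ds^2)\bigr)\le2d\exp(-C_1^2J^2/3200).$$
Also $d^3/s^2\le4C_1^2J^{11}$. For large $C_1$, this event contributes at most $(8J)^{-2}$ to (3).

Otherwise, move from $x$ to $x+v$ by changing one coordinate at a time. All intermediate points lie in $K$. Let $Q_i$ be the law of $sge_i$, with $g\sim\mathcal N(0,1)$. By Cauchy–Schwarz and translation invariance of volume, this part of the expectation in (3) is at most $d\sum_i\mathcal E_{K,Q_i}(u)$.

The laws $Q_i$ are distinct components of the mixture $Q_{\mathcal Z}$. Each has scale index at most $J+\log_2(1/s)\le CJ$, and so has weight at least $1/(CJ^2|\mathcal Z|^2)$. The right side of (3) is therefore at most
$$CJ^{14}|\mathcal Z|^2\,\mathcal E_{K,Q_{\mathcal Z}}(u)+(8J)^{-2}.$$
Taking square roots proves the lemma. $\square$

## Appendix B: Excursion Guarantees

Fix the weights and remove the cut. Add a state $*$, which is entered when an excursion ends and which leads to $(x,1)$ with $x\sim\mu$. Let $P$ be the resulting Markov kernel. Define the finite measure
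$$\pi(*)=1,\qquad \pi(dx,j)=\frac{\mathbf 1_{S_j}(x)\,\mu(dx)}{w_j}.$$

The kernel $P$ is reversible for $\pi$:

- Steps within a level are reversible because $Q$ is symmetric.
- For $x\in S_j$, the flux between $(x,j-1)$ and $(x,j)$ is $\mu(dx)/(3\max(w_{j-1},w_j))$ in each direction.
- The flux between $*$ and $(x,1)$ is $\mu(dx)$ in each direction, because $w_1=1/3$.

### Proof of Lemma 4

**Step 1: The success probability dominates an energy.** For a state $\omega\ne*$, let $u(\omega)$ be the probability of success before reaching $*$, starting with a visit to $\omega$. Set $u(*)=0$, $\varphi=1-u$, and $A'=A\times\{m\}$.

Conditioning on the first visit gives $\varphi=(1-\lambda\mathbf 1_{A'})P\varphi$ away from $*$. Also $p=1-P\varphi(*)$. By invariance of $\pi$,
$$\mathcal D:=\frac12\iint(u(\omega)-u(\omega'))^2\,\pi(d\omega)P(\omega,d\omega')=\int\varphi\,(\varphi-P\varphi)\,d\pi=p-\lambda\int_{A'}\varphi\,P\varphi\,d\pi.$$
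Since $P\varphi\ge\varphi$ on $A'$, we obtain $p\ge\mathcal D+\lambda\int_{A'}\varphi^2d\pi$.

**Step 2: Restriction to the cores.** Write $u_j=u(\cdot,j)$ and $u_0=0$. Put
$$\mathcal E_j=\mathcal E_{K_j,Q}(u_j),\qquad \Delta_j=\|u_j-u_{j-1}\|_{K_j},\qquad \beta=\|(1-u_m)\mathbf 1_A\|_{K_m}.$$
The integrand of $\mathcal D$ is nonnegative. We may thus discard every transition that involves a state $(x,j)$ with $x\notin K_j$ or $j>m$. The fluxes above give
$$p\ge\sum_{j\le m}\frac{\mathcal E_j+\Delta_j^2}{6r_j}+\frac{\lambda\beta^2}{r_m}.\tag{4}$$

**Step 3: The function $u$ must rise along the cores.** Take $G_j$ and $\bar u_j$ from Definition 3, and let $\alpha_j=\|(u_j-\bar u_j)\mathbf 1_{G_j}\|_{K_j}$.

By Lemma 1(a), the set $G_j\cap G_{j+1}$ occupies at least a fraction $0.9-0.1e>1/2$ of $K_{j+1}$. The triangle inequality in $L^2$ on this set gives
$$|\bar u_{j+1}-\bar u_j|\le\sqrt2\,\bigl(\alpha_{j+1}+\Delta_{j+1}+\sqrt e\,\alpha_j\bigr).$$
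The same argument on $G_1$ and on $A\cap G_m$ gives
$$|\bar u_1|\le\sqrt2\,(\alpha_1+\Delta_1),\qquad |1-\bar u_m|\le\frac{\alpha_m+\beta}{\sqrt{0.15}}.$$
Both $\sqrt2+\sqrt{2e}$ and $\sqrt2+1/\sqrt{0.15}$ are less than $4$. Adding the inequalities yields
$$1\le4\Bigl(\sum_{j\le m}(\alpha_j+\Delta_j)+\beta\Bigr).$$

Now use $\alpha_j\le\sqrt{B\mathcal E_j}+1/(8J)$, followed by Cauchy–Schwarz and (4):
$$\frac18\le\sum_{j\le m}\bigl(\sqrt{B\mathcal E_j}+\Delta_j\bigr)+\beta\le\sqrt p\,\Bigl(6(B+1)\sum_{j\le m}r_j+\frac{r_m}\lambda\Bigr)^{1/2}.$$
Since $B\ge1$, the lemma follows. $\square$

### Proof of Lemma 5

For fixed weights, let $\nu_t$ be the expected occupation measure of the first $t$ visits of an excursion. Then $\nu_0=0$, and $\nu_{t+1}$ is the restriction of $(\delta_*+\nu_t)P$ to states other than $*$. Since $\pi P=\pi$ and $\pi(*)=1$, induction gives $\nu_t\le\pi$. Consequently,
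$$\mathbb E[N_j\mid\text{earlier excursions}]\le\mu(S_j)/w_j.\tag{5}$$

For $j\ge2$, the updated weight $w_j'$ therefore satisfies
$$\mathbb Ew_j'\le(1-1/T)\,\mathbb Ew_j+\mu(S_j)/T.$$
Initially $w_j=3^{-j}\le\mu(S_j)$, and $w_1$ never changes. This proves the first claim.

For the second claim, let $j\ge2$. Since $0\le N_j\le T$ and $T\ge2$,
$$\frac{w_j'}{w_j}\ge\Bigl(1-\frac1T\Bigr)\Bigl(1+\frac{N_j}T\Bigr)\ge2^{(N_j-2)/T}.$$
Multiplying over all $JT$ excursions shows that the total number of visits to level $j$ is at most
$$2JT+T\log_2\bigl(3^jw_j^{\rm final}\bigr).$$
As $\mathbb Ew_j^{\rm final}\le1$, Jensen's inequality bounds its expectation by $4JT$. For level $1$, inequality (5) gives the bound $3JT$. Summing over the levels completes the proof. $\square$

### Proof of Proposition 1

First ignore the abort rule. Let $p_i$ be the conditional probability, given the earlier excursions, that excursion $i$ would succeed if it were not cut. Lemmas 1 and 5 give $\mathbb Er_j\le2\Gamma(e+1)\le8\Gamma$. By Lemma 4,
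$$\mathbb E[1/p_i]\le W:=512\,\Gamma\,(12JB+1/\lambda).$$

Let $F_i$ be the event that no excursion before $i$ succeeds, and let $q$ be the probability that none of the $JT$ excursions succeeds. Cauchy–Schwarz gives
$$q^2\le\mathbb P(F_i)^2\le W\,\mathbb E[p_i\mathbf 1_{F_i}].$$

An excursion that would succeed without the cut either succeeds or is cut. There is at most one first success. Each cut excursion uses $T$ visits, so Lemma 5 bounds the expected number of cuts by $4J^2$. Hence
$$\sum_{i=1}^{JT}\mathbb E[p_i\mathbf 1_{F_i}]\le1+4J^2\le5J^2.$$
It follows that $q^2\le5JW/T$, which is at most $1/64$ when $C_0=2\cdot10^6$.

By Lemma 5 and Markov's inequality, each of the two abort limits is exceeded with probability at most $1/8$. The total failure probability is at most $3/8$. $\square$

## Appendix C: Regret Guarantees

### The Binary Search

Suppose that each attempt at an admissible target finds a value at least that target with probability at least $1/2$. Algorithm 2 has at most $3\ell+3$ rounds. By a union bound, with probability at least $1-\xi$ every admissible target that it tries is reached.

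On this event, the algorithm always holds a point of value at least $y_a$, and always has $y_b>h^\star-\varepsilon+\eta/d$. Both statements hold initially because $|h|\le2^\ell$. At termination,
$$f(\hat x)\ge y_a=y_b-\eta/d>h^\star-\varepsilon.$$
It remains to analyze one attempt of each algorithm.

### Proof of Theorem 1

Apply Proposition 1 with $m=J$, $A=K_J$, and $\lambda=1$. By Lemma 2, we may take $B=C\ell d^2\kappa^2$. Since $J=O(d\ell)$, the assumed bound on $T$ suffices. Every point of $K_J$ has $f\ge y$, so the attempt succeeds with probability at least $1/2$.

There are $O(\ell\log(\ell/\xi))$ attempts, each using at most $32J^2T$ evaluations. $\square$

### Proof of Theorem 2

**Parameters.** With $C$ the constant of Lemma 3, set
$$Z=d+1+768\,C_0J^5\bar\Gamma,\qquad B=CJ^{14}Z^2,\qquad \lambda=\frac1{JB},\qquad T=\lceil2C_0J^2\bar\Gamma B\rceil.$$
Each call marks at most $32\lambda J^2T\le96\,C_0J^3\bar\Gamma$ points. Thus $|\mathcal Z|\le Z$ throughout the $8J^2$ calls. Lemma 3 and Proposition 1 give the following statement.

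> $(\dagger)$ Suppose that, before a call, the archive contains $16d$-frames for $K_1,\dots,K_j$. Let $A\subseteq K_j$ be determined before the call and have at least a quarter of the volume of $K_j$. Then the call adds a point of $A$ with conditional probability at least $1/2$.

**Building the frames.** The following construction is used only in the analysis. The initial archive contains a $16d$-frame for $K_1=\mathcal X$, by the assumption on $\mathcal X$. Suppose that it contains such frames for $K_1,\dots,K_j$, where $j<J$. Take the frame for $K_j$ as the current basis.

Suppose that some coordinate in the current basis varies by $L>8d$ over $K_j$. Under $\mathcal U(K_j)$, this coordinate has density at most $d/L$. Indeed, $K_j$ contains the two cones joining any section to points where the coordinate is extreme. The lower and upper quartiles therefore differ by at least $L/(2d)>4$.

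Wait until the archive receives a point $z_-$ from the lowest quarter of $K_j$ in this coordinate, and then a point $z_+$ from the highest quarter. Replace the corresponding basis vector by $z_+-z_-\in K_j-K_j$. This multiplies the absolute determinant by more than $4$. The earlier frames remain in the archive, so $(\dagger)$ continues to apply.

In the coordinates of the frame with which level $j$ began, every vector of $K_j-K_j$ has length at most $16d^{3/2}$. By Hadamard's inequality, the absolute determinant starts at $1$ and never exceeds $(16d^{3/2})^d$. There are thus at most $d\log_4(16d^{3/2})\le J$ replacements, after which the current basis is an $8d$-frame for $K_j$.

By Lemma 1(a), $\frac12(K_j-K_j)\subseteq K_{j+1}-K_{j+1}$. Since also $K_{j+1}\subseteq K_j$, halving the basis gives a $16d$-frame for $K_{j+1}$. No vector is halved more than $J$ times, so the archive contains this frame.

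**Success and cost.** Once all $J$ frames are present, wait for a point of $K_J$. Altogether we wait for at most $2J(J-1)+1\le2J^2$ points. By $(\dagger)$, each call supplies the awaited point with conditional probability at least $1/2$. Comparison with a binomial variable shows that $8J^2$ calls suffice with probability at least $1/2$.

Finally, $T=\bar\Gamma^3J^{O(1)}$, which gives the stated cost. $\square$

### Proof of Corollary 1

Apply Theorem 1 and Section 11 to $f-f(x_1)$, with the minorant
$$h(x)=f^\star-f(x_1)-k\|x-x^\star\|_2.$$
Its absolute value is at most $k\operatorname{diam}(\mathcal X)$, its volume ratio is (2), and $\kappa\le2\operatorname{diam}(\mathcal X)/\operatorname{rad}(\mathcal X)$. This gives the finite-time bound.

For each fixed $\varepsilon$, every sufficiently late round reaches regret $\varepsilon$ with conditional probability at least $1-\xi$. Hence some round does so almost surely. Since regret is nonincreasing, it tends to zero almost surely. $\square$

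### Proof of Theorem 3

By scaling, assume $k=1$. Let $B(c,\operatorname{rad}(\mathcal X))\subseteq\mathcal X$, and put
$$a=\frac{\operatorname{rad}(\mathcal X)}{d+1},\qquad \delta=\frac9\Gamma,\qquad \nu=\mathcal U(B(c,a)).$$
Let $q(x)$ be the unique radius with $\nu(B(x,q(x)))=\delta$. The triangle inequality shows that $q$ is $1$-Lipschitz. Comparing volumes gives $q(x)\ge a\delta^{1/d}>\varepsilon$.

For $z\in B(c,a)$, define
$$f_z(x)=-\min\{\|x-z\|_2,\;q(x)\}.$$
This function is $1$-Lipschitz and has its unique maximum, equal to $0$, at $z$.

**The volume ratio.** Let $V_z(s)=\operatorname{vol}(\mathcal X\cap B(z,s))$. We claim that $V_{z'}(s)\le e^2V_z(s)$ for all $z,z'\in B(c,a)$ and $s>0$. If $s\le da$, both balls lie in $\mathcal X$ and the volumes are equal. If $s>da$, contraction toward $z$ gives
$$V_{z'}(s)\le V_z(s+2a)\le(1+2a/s)^dV_z(s)\le e^2V_z(s).$$

If $q(x)\le s$, then $\nu(B(x,s))\ge\delta$. Markov's inequality and Fubini's theorem yield
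$$\operatorname{vol}\{x\in\mathcal X:q(x)\le s\}\le\frac1\delta\int V_{z'}(s)\,\nu(dz')\le\frac{e^2}\delta V_z(s).$$
Therefore $\Gamma_1(f_z,\varepsilon)\le1+e^2\Gamma/9\le\Gamma$.

**Indistinguishability.** Run the algorithm on $-q$, obtaining $x_1,\dots,x_n$, and draw $z\sim\nu$ independently. By a union bound, with probability at least $1-n\delta$ we have $\|x_i-z\|_2>q(x_i)$ for every $i$.

On this event, the run on $f_z$ with the same internal randomness is identical, and all its values are below $-\varepsilon$. The success probability, averaged over $z$, is thus at most $n\delta=9n/\Gamma$. Some fixed $z$ satisfies the same bound. $\square$
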